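\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hg}{\hat\gamma}
\newcommand{\R}{\mathbb{R}}

\title{I-SSA in Error Coordinates: Short Proofs for Maximal Monotone Predictors of Finite and Infinite Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The I-SSA predictor of Wildi (2026c) tracks the level of an integrated series under a prescribed lag-one autocorrelation of its differences. Its theory consists of a solution formula at finite length $L$ and an asymptotic theorem on the decay and convergence of the weights. We give short, self-contained proofs of both. A sum-of-squares identity locates the admissible Lagrange multipliers. A single estimate, comparing the finite filter with the truncated infinite one, then yields both uniform decay and convergence, with a rate. No interlacing theorem, Banach algebra result or subsequence argument is needed for the asymptotics. One assertion of the finite-length theorem, that the multiplier always makes the full Hessian positive definite, is false. We give a counterexample and prove a corrected version.
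\end{abstract}

\section{Introduction}

A predictor that tracks its target closely may change direction too often to be useful. Smooth Sign Accuracy (SSA) addresses this by minimizing the mean squared error (MSE) at a given rate of zero crossings (Wildi, 2024, 2026a,b). Wildi (2026c), henceforth [W], extends the criterion to integrated series under the name I-SSA. That paper has two main results. Its Theorem 1 solves the problem at a fixed filter length $L$. Its Theorem 2 shows that the weights decay uniformly in $L$ and converge as $L\to\infty$.

The finite problem is a generalized trust region subproblem (GTRS), for which the theory is classical (Mor\'e, 1993; Albers, Critchley and Gower, 2017). The difficulty lies in the asymptotic theorem, whose only proof known to us is that of [W]. It uses three separate arguments. Eigenvalues are located by bordering, exact diagonalization and interlacing. Decay comes from a quantitative form of Jaffard's theorem (Jaffard, 1990; Gr\"ochenig and Klotz, 2010), a weighted Wiener lemma and a bound on the cointegration multiplier. Convergence comes from subsequences and strong limits of inverse operators.

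We proceed in the opposite direction and start at $L=\infty$, where there is no cointegration multiplier and the filter is explicit. Its truncation solves the finite equations up to an error $O(L^{-s})$ at the last few lags, where $s$ is the decay exponent of the data. By positive definiteness it is therefore within $O(L^{-s})$ of the finite filter in Euclidean norm. This gives convergence, and it also gives decay at every lag $k<L$, because $L^{-s}\le(1+k)^{-s}$. The deepest analytic tool used is Parseval's identity.

Several ingredients are borrowed. The banded matrix $K$ below and the Lagrangian certificate of optimality appear in [W]. The comparison follows the pattern of C\'ea's (1964) lemma and of the finite section method (Gr\"ochenig, Rzeszotnik and Strohmer, 2006). Bounding the inverse of a band matrix by polynomial approximation is the method of Demko, Moss and Smith (1984). Lemma \ref{recip} is known, and our proof combines ideas of Bernstein (1914) and Beurling (1949) with the differentiation device of Chover, Ney and Wainger (1973). The null-vector step in Assertion 2 of Theorem \ref{finite} is the usual treatment of the `hard case' (Mor\'e and Sorensen, 1983).

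We prove every assertion of the two theorems, subject to three corrections that cannot be avoided. The optimal multiplier need not make the full Hessian positive definite. Strict monotonicity of the secular function, and the conclusions that rest on it, require the exclusion of certain degenerate targets. Finally, the decay constant also depends on a lower bound for the Wold transfer function, as it does in the proof, though not the statement, in [W].

Section \ref{ssa} fixes notation, and Section \ref{issa} derives the basic identities and states the results. Section \ref{appl} shows that the corrections are necessary, and Section \ref{concl} concludes. Discussion and proofs are in the Appendix.

\section{SSA}\label{ssa}

Let $x_t=\sum_{j\ge0}\xi_j\epsilon_{t-j}$ be stationary, with $\xi_0=1$, and put $\xi(z)=\sum_j\xi_jz^j$. Vectors of length $L\ge2$ are indexed by $0,\dots,L-1$. The unit vectors are $e_k$, the vector of ones is $\one$, and $\|\cdot\|$ is the Euclidean or operator norm. A prime denotes transposition.

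Let $\Xi$ be the lower triangular Toeplitz matrix with entries $\xi_{k-j}$. Let $M$ have entries $1/2$ next to the diagonal and $0$ elsewhere; its extreme eigenvalues are $\pm\rho_{\max}(L)=\pm\cos(\pi/(L+1))$. A filter $b$ has truncated innovation weights $b_\epsilon=\Xi b$, with lag-one autocorrelation
\[
\rho(b)=b_\epsilon'Mb_\epsilon/\|b_\epsilon\|^2 .
\]
For Gaussian innovations, the mean time between zero crossings, or holding time (HT), is $\pi/\arccos\rho(b)$ (see Wildi, 2024). The HT constraint $\rho(b)=\rho_1$, with $|\rho_1|<1$, reads
\[
b'Qb=0,\qquad Q=\Xi'W\Xi,\qquad W=M-\rho_1I .
\]

\section{I-SSA}\label{issa}

\subsection{Concept}

Now let $x_t$ be the first difference of the observed series. Define $\Delta$ by $(\Delta v)_k=v_k-v_{k-1}$, with $v_{-1}=0$, and put $\Sigma=\Delta^{-1}$ and $A=\Sigma\Xi=\Xi\Sigma$. The target $\hg\in\R^L$ is the MSE filter. Write $\gamma=A\hg$ and $\rho_{MSE}=\rho(\hg)$, and assume $\Gamma(0):=\one'\hg\ne0$. The I-SSA problem is
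\begin{equation}\label{problem}
\min_{b\in\R^L}\ J=\|\gamma-Ab\|^2\qquad\text{subject to}\qquad b'Qb=0,\quad \one'b=\Gamma(0).
\end{equation}
The last condition is the cointegration constraint. In [W] it is used to eliminate $b_0$, leaving the unknown $\tilde b=(b_1,\dots,b_{L-1})'$. The Hessian and its positivity interval are
\[
H(\lambda)=A'A+\lambda Q,\qquad J_{++}(L)=\{\lambda:H(\lambda)\succ0\}.
\]

\subsection{Solution}\label{solution}

We take the error filter $w=A(\hg-b)$ as the unknown, and set
\[
g=\Xi\hg,\qquad f=\Delta'Wg,\qquad S=\Delta'W\Delta,\qquad K=I+\lambda S .
\]
Then $H=A'KA$, $A'f=Q\hg$, and
\begin{equation}\label{coord}
b=\hg-\Xi^{-1}\Delta w,\qquad J=\|w\|^2,\qquad \Phi(w):=b'Qb=g'Wg-2f'w+w'Sw .
\end{equation}
The last entry of $\Xi^{-1}w=\Sigma(\hg-b)$ is $\Gamma(0)-\one'b$. So cointegration means that $w$ lies in the subspace
\[
E=\{w:(\Xi^{-1}w)_{L-1}=0\}.
\]
Since \eqref{coord} does not contain $\Sigma$, it also makes sense for $L=\infty$, provided $\hg\in\ell^2$ and $\Xi,\Xi^{-1}$ are bounded on $\ell^2$. In that case we put $E=\ell^2$. The rest of this subsection holds for all $L\le\infty$.

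The stationary points of $\|w\|^2+\lambda\Phi(w)$ on $E$ are the solutions of
\begin{equation}\label{normal}
w\in E,\qquad Kw-\lambda f\perp E .
\end{equation}
Expanding the quadratic around such a point gives
\begin{equation}\label{square}
\|v\|^2+\lambda\Phi(v)=\|w\|^2+\lambda\Phi(w)+(v-w)'K(v-w)\qquad(v\in E).
\end{equation}
Let $P$ be the orthogonal projection onto $E$, and put $p=Pf$ and $K_E=PK|_E$. When $K_E$ is positive definite and invertible, \eqref{normal} has the unique solution $w(\lambda)=\lambda K_E^{-1}p$. Denote the corresponding filter and objective by $b(\lambda)$ and $J(\lambda)$. The \emph{secular function} is $F(\lambda)=\Phi(w(\lambda))$.

With a dot for $d/d\lambda$, we have $\dot w=K_E^{-2}p$ and $P(f-Sw)=K_E^{-1}p$. Hence
\begin{equation}\label{deriv}
\dot F=-2(f-Sw)'\dot w=-2p'K_E^{-3}p,\qquad \dot J=2w'\dot w=-\lambda\dot F .
\end{equation}

\subsection{Main Theoretical Results}

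We first determine where $K$ is positive. Put
\[
J_{++}(\infty)=\left]-\frac{2}{(1-\rho_1)^2},\ \frac1{4(1+\rho_1)}\right[ .
\]

\begin{Proposition}\label{spec}
For all $L\le\infty$,
\[
-4(1+\rho_1)\,I\preceq S\preceq\tfrac12(1-\rho_1)^2\,I .
\]
For finite $L$, the extreme eigenvalues $\nu_{\min},\nu_{\max}$ of $S$ are within $O(1/L)$ of these bounds. If $|\rho_1|<\rho_{\max}(L)$, then $\nu_{\min}<0<\nu_{\max}$ and $J_{++}(L)=\left]-1/\nu_{\max},-1/\nu_{\min}\right[\supseteq J_{++}(\infty)$.
\end{Proposition}

The next result is the corrected Theorem 1 of [W], with the same numbering of assertions. Call the target \emph{regular} if $Q\hg$ is not a multiple of $\one$.

\begin{Theorem}[Finite length]\label{finite}
Let $L<\infty$ and $|\rho_1|<\rho_{\max}(L)$.
\begin{enumerate}
\item \textbf{Stationary point.} For $\lambda\in J_{++}$,
\[
b(\lambda)=H(\lambda)^{-1}(A'\gamma-\mu(\lambda)\one),\qquad
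\mu(\lambda)=\frac{\one'H(\lambda)^{-1}A'\gamma-\Gamma(0)}{\one'H(\lambda)^{-1}\one}.
\]
\item \textbf{Feasibility.} Problem \eqref{problem} has a global minimizer $b^*$ such that, for some real $\lambda^*$ and $\mu^*$, we have $H(\lambda^*)b^*=A'\gamma-\mu^*\one$ and $H(\lambda^*)$ is positive semidefinite on $\one^\perp$.
\item \textbf{Uniqueness.} For a regular target, $\dot F<0$ on $J_{++}$, so $F$ has at most one zero there. Otherwise $b(\lambda)\equiv\hg$. In particular, if $\rho_1\neq\rho_{MSE}$ and $F$ has a zero in $J_{++}$, the target is regular.
\item \textbf{Global minimum.} If $\lambda^*\in J_{++}$ and $F(\lambda^*)=0$, then $b(\lambda^*)$ is the unique solution of \eqref{problem}.
\item \textbf{Spectral decomposition.} There is $V=(v_1,\dots,v_L)$ with $V'A'AV=I$ and $V'QV=\operatorname{diag}(\nu_i)$. For $\lambda\in J_{++}$,
\[
b(\lambda)=\sum_{i=1}^L\frac{v_i'(A'\gamma-\mu(\lambda)\one)}{1+\lambda\nu_i}\,v_i .
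\]
\item \textbf{Accuracy--smoothness dilemma.} On $J_{++}$, with $\rho=\rho(b(\lambda))$,
\[
\dot J=-\lambda\dot F=-\lambda\|b_\epsilon\|^2\dot\rho-\lambda(\rho-\rho_1)\frac{d}{d\lambda}\|b_\epsilon\|^2 .
\]
The last term vanishes at a zero $\lambda^*\in J_{++}$ of $F$. There, for a regular target, the optimal value $J^*$ satisfies
\[
\frac{dJ^*}{d\rho_1}=-\lambda^*\|b_\epsilon(\lambda^*)\|^2 ,
\]
and this derivative has the sign of $\rho_1-\rho_{MSE}$.
\end{enumerate}
\end{Theorem}

We now let $L$ grow, with $\xi$ and $\rho_1$ fixed. A subscript indicates the length, $[v]_L$ denotes the first $L$ entries of a sequence, and finite vectors are padded with zeros. The targets $\hg_L$ are assumed to converge entrywise to a sequence $\hg_\infty\ne0$; the basic case is $\hg_L=[\hg_\infty]_L$. The following is Theorem 2 of [W], with rates added.

\begin{Theorem}[Asymptotic I-SSA]\label{asym}
Let $|\rho_1|<\rho_{\max}(L_0)$, $s>1$ and $\delta>0$. Assume, for all $L>L_0$:
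\begin{enumerate}
\item[(A1)] $|\xi_k|\le C_\xi(1+k)^{-s}$ for all $k$, and $\xi(z)\ne0$ for $|z|\le1$. Put $m_\xi=\min_{|z|=1}|\xi(z)|$.
\item[(A2)] $|\hg_{L,k}|\le C_\gamma(1+k)^{-s}$ for $k<L$.
\item[(A3)] The optimal multiplier $\lambda^*(L)$, a zero of $F_L$ in $J_{++}(L)$, is at distance at least $\delta$ from the endpoints of that interval.
\end{enumerate}
Write $b_L^*=b_L(\lambda^*(L))$. Then:
\begin{enumerate}
\item[(i)] The endpoints of $J_{++}(L)$ converge to $-2/(1-\rho_1)^2$ and $1/(4(1+\rho_1))$, with error $O(1/L)$.
\item[(ii)] There is $C^*=C^*(s,C_\xi,m_\xi,C_\gamma,\rho_1,\delta)$ such that, for all $L>L_0$ and $k<L$,
\[
|b^*_{L,k}-\hg_{L,k}|\le C^*(1+k)^{-s},\qquad |b^*_{L,k}|\le(C_\gamma+C^*)(1+k)^{-s}.
\]
\item[(iii)] The operators $\Xi_\infty$ and $K_\infty(\lambda)$, for $\lambda\in J_{++}(\infty)$, are bounded on $\ell^2$ with bounded inverses. With
\begin{equation}\label{binf}
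b_\infty(\lambda)=\hg_\infty-\lambda\,\Xi_\infty^{-1}\Delta_\infty K_\infty(\lambda)^{-1}f_\infty,\qquad
f_\infty=\Delta_\infty'W_\infty\Xi_\infty\hg_\infty ,
\end{equation}
the function $F_\infty(\lambda)=b_\infty(\lambda)'Q_\infty b_\infty(\lambda)$ has exactly one zero $\lambda^*_\infty$ in $J_{++}(\infty)$. Moreover,
\[
|\lambda^*(L)-\lambda^*_\infty|+\|b^*_L-b_\infty(\lambda^*_\infty)\|=O(\varepsilon_L),\qquad
\varepsilon_L:=L^{1/2-s}+\|\hg_L-\hg_\infty\|\to0 .
\]
For $\hg_L=[\hg_\infty]_L$, the rate is $O(L^{1/2-s})$.
\end{enumerate}
\end{Theorem}

The proof also turns (A3) into a condition on a single function.

\begin{Corollary}\label{check}
Under (A1) and (A2), assumption (A3) holds for some $L_0$ and $\delta$ if and only if $F_\infty$ has a zero in $J_{++}(\infty)$.
\end{Corollary}

\section{Applications: Necessity of the Corrections}\label{appl}

\subsection{Random Walk: A Multiplier Outside $J_{++}$}

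Assertion 2 in [W] states that $F$ always has a zero in $J_{++}$. The argument given there shows only that the constraints can be met. For a counterexample, take $L=2$, $\Xi=I$, $\rho_1=0$ and $\hg=(\frac12+\eta,\frac12-\eta)'$. Then $\det H(\lambda)=2-(1+\lambda/2)^2$, so $\sup J_{++}=2\sqrt2-2$.

The filter $b=(\frac12+t,\frac12-t)'$ has $J=(t-\eta)^2$ and $b'Qb=\frac14-t^2$. The stationary point is $t=\eta/(1-\lambda)$, and
\[
F(\lambda)=\frac14-\frac{\eta^2}{(1-\lambda)^2}.
\]
For $0<\eta<\frac32-\sqrt2$ the target is regular, but both zeros $1\pm2\eta$ lie outside $J_{++}$.

Non-regular targets occur at every length. Take $\Xi=I$ and $\hg=W^{-1}\one$. For all but finitely many $\rho_1$ this is defined and has $\Gamma(0)\ne0$. Then $F\equiv\Gamma(0)$, so $F$ has no zero and is not strictly decreasing.

\subsection{MA(1) Differences: Dependence of $C^*$ on $m_\xi$}

Take $\rho_1=0$, so that $J_{++}(\infty)=\left]-2,\frac14\right[$, and $\xi(z)=1+\theta z$ with $\theta\uparrow1$. Identifying sequences with power series, put
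\[
u=5+\beta z^2,\qquad w=-\Delta'Mu=\tfrac12(1-z)(5+\beta+\beta z^2),\qquad g=u+(1-z)w .
\]
Since $g(-1)=15+5\beta$, we can choose $\beta=\beta(\theta)\to-3$ with $g(-1/\theta)=0$. The target $\hg=g/\xi$ is then a cubic with bounded coefficients, and $\Gamma(0)\to1$. So $C_\xi$ and $C_\gamma$ can be taken independent of $\theta$.

By construction, $w$ solves \eqref{normal} for $L=\infty$ and $\lambda=-1$, and $F_\infty(-1)=u'Mu=0$. By Corollary \ref{check} and Theorem \ref{asym}, $\lambda^*(L)\to-1$. Thus, for large $L$, (A3) holds with $\delta=\frac12$ and $\rho_1\neq\rho_{MSE}$. The limiting filter $u/\xi$ has weights of modulus $|5+\beta\theta^{-2}|\,\theta^k\to2$ for every fixed $k\ge2$. Hence no $C^*$ independent of $\theta$ satisfies (ii).

\section{Conclusion}\label{concl}

In error coordinates, I-SSA seeks the shortest vector on a quadric within the subspace $E$. Identities \eqref{square} and \eqref{deriv} describe this problem at finite and infinite length alike. The two cases differ only by a small residual at the right end of the filter, and bounding that residual gives both the decay and the convergence of the weights.

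\appendix

\section{Discussion of Theoretical Results}

\textbf{Theorem 1.} Semidefiniteness is required only on $\one^\perp$, the directions that preserve cointegration. This is why the multiplier can leave $J_{++}$. For a regular target, bisection over $J_{++}$ succeeds exactly when $F$ changes sign there.

\medskip\noindent
\textbf{Theorem 2.} The correction to Assertion 2 does not affect this theorem, because (A3) presupposes a multiplier in $J_{++}(L)$. As in the proof in [W], we write $(1+k)^{-s}$ for $k^{-s}$ in order to cover lag zero. The hypothesis $\rho_1\ne\rho_{MSE}$ of [W] is not needed.

\section{Proofs}

\begin{proof}[\textbf{Proof of Proposition \ref{spec}}]
The lower bound follows from $W\succeq-(1+\rho_1)I$ and $\|\Delta\|\le2$. For the upper bound, note that $2(I-M)=\Delta\Delta'+e_0e_0'$ and $\Delta'e_0=e_0$. With $T=\Delta'\Delta$, this gives
\[
2S=2(1-\rho_1)T-T^2-e_0e_0'=(1-\rho_1)^2I-\big(T-(1-\rho_1)I\big)^2-e_0e_0' .
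\]

For sharpness, let $v_k=e^{ik\omega}$ and $q=2(1-\cos\omega)(\cos\omega-\rho_1)$. The entries of $Sv$ are bounded, and they equal $qv_k$ for $2\le k\le L-3$. So the Rayleigh quotient of $v$ is $q+O(1/L)$. The choices $\cos\omega=-1$ and $\cos\omega=(1+\rho_1)/2$ give the two bounds.

The last claim holds because $S$ is congruent to the indefinite matrix $W$, and $H$ is congruent to $I+\lambda S$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{finite}}]
\emph{Part 1.} We have $A'(Kw-\lambda f)=A'\gamma-Hb$ and $E=A\one^\perp$. So \eqref{normal} says that $\one'b=\Gamma(0)$ and $A'\gamma-Hb=\mu\one$ for some $\mu$. Solving gives the formulas.

\smallskip
\emph{Part 2.} By \eqref{square}, it suffices to find a solution of \eqref{normal} with $\Phi=0$ and $K_E\succeq0$. We use only that $W$ is indefinite. Replacing $(W,\lambda)$ by $(-W,-\lambda)$ if necessary, we may therefore assume $F(0)\ge0$. The nonempty open cone $\{b'Qb<0\}$ contains a vector with $\one'b\ne0$. Rescaling it to have sum $\Gamma(0)$ gives $v\in E$ with $\Phi(v)<0$.

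Let $[0,\bar\lambda[$ be the set of $\lambda\ge0$ with $K_E\succ0$. If $F$ vanishes there, we are done. Otherwise $F>0$ there, and \eqref{square} gives
\[
\|w(\lambda)\|^2\le\|v\|^2+\lambda\Phi(v).
\]
Hence $\bar\lambda<\infty$, and $w(\lambda)$ has a limit point $\bar w$ as $\lambda\uparrow\bar\lambda$. It solves \eqref{normal} at $\bar\lambda$ and has $\Phi(\bar w)\ge0$. The singular matrix $K_E(\bar\lambda)\succeq0$ has a unit null vector $z$, and $z'Sz=-1/\bar\lambda<0$. So $\Phi(\bar w+tz)=0$ for some $t$, and this point still solves \eqref{normal}.

\smallskip
\emph{Part 3.} Since $A'f=Q\hg$ and $E=A\one^\perp$, regularity means $p\ne0$. In that case \eqref{deriv} gives $\dot F<0$. If $p=0$, then $w(\lambda)\equiv0$ and $F\equiv F(0)=(\rho_{MSE}-\rho_1)\|g\|^2$.

\smallskip
\emph{Part 4.} For feasible $v\neq w(\lambda^*)$, identity \eqref{square} gives $\|v\|^2>\|w(\lambda^*)\|^2$.

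\smallskip
\emph{Part 5.} Write $S=UDU'$ with $U$ orthogonal and $D$ diagonal, and take $V=A^{-1}U$. Then $H^{-1}=V(I+\lambda D)^{-1}V'$, and Part 1 applies.

\smallskip
\emph{Part 6.} The first formula is \eqref{deriv} combined with $F=\|b_\epsilon\|^2(\rho-\rho_1)$. Since $\dot F(\lambda^*)<0$, the implicit function theorem and Part 4 show that the solution $b^*(r)$ for HT parameter $r$ is smooth near $r=\rho_1$. Inserting it into \eqref{square} gives
\[
J^*(r)+\lambda^*(r-\rho_1)\|\Xi b^*(r)\|^2\ge J^*(\rho_1),
\]
with equality at $r=\rho_1$. So the derivative of the left side vanishes there, which is the second formula. As $F$ decreases, $\lambda^*$ has the sign of $F(0)$, that is, of $\rho_{MSE}-\rho_1$.
\end{proof}

For Theorem \ref{asym}, fix a compact interval $\Lambda\subset J_{++}(\infty)$. By Proposition \ref{spec} there are constants $0<c<C$, depending only on $\rho_1$ and $\Lambda$, such that
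\begin{equation}\label{stable}
cI\preceq K_L(\lambda)\preceq CI\qquad(\lambda\in\Lambda,\ L\le\infty).
\end{equation}
The symbol $\lesssim$ hides constants depending only on $s,C_\xi,m_\xi,C_\gamma,\rho_1$ and $\Lambda$. We say that a sequence $v$ \emph{decays} if $|v_k|\lesssim(1+k)^{-s}$.

A matrix with entries $\lesssim(1+|k-j|)^{-s}$ in modulus preserves decay. Indeed,
\[
\sum_{j\ge0}(1+|k-j|)^{-s}(1+j)^{-s}\lesssim(1+k)^{-s},
\]
because $s>1$ and one of $j$ and $|k-j|$ is at least $k/2$.

\begin{Lemma}\label{recip}
Under (A1), the Taylor coefficients $\psi_k$ of $\psi=1/\xi$ decay. Hence $\Xi$ and $\Xi^{-1}$, the convolutions with $\xi$ and $\psi$, preserve decay and have norm $\lesssim1$ for all $L\le\infty$.
\end{Lemma}

\begin{proof}
The function $\psi$ is analytic in the unit disc and continuous on its closure. On the circle, $|\psi(e^{ih}z)-\psi(z)|\le m_\xi^{-2}|\xi(e^{ih}z)-\xi(z)|$. By Parseval's identity,
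\[
\sum_k\psi_k^2|e^{ikh}-1|^2\le m_\xi^{-4}\sum_k\xi_k^2|e^{ikh}-1|^2 .
\]
Fix $a$ with $\frac12<a<\min(1,s-\frac12)$, and integrate against $h^{-1-2a}\,dh$ over $h>0$. By scaling, this gives $\sum k^{2a}\psi_k^2\le m_\xi^{-4}\sum k^{2a}\xi_k^2\lesssim1$. Cauchy--Schwarz and $\psi_0=1$ then give $\sum|\psi_k|\lesssim1$.

Differentiating $\psi=1/\xi$ yields
\[
k\psi_k=-\sum_{i+j+l=k,\ j\ge1}j\xi_j\,\psi_i\psi_l .
\]
Let $B_k=\max_{i\le k}(1+i)^s|\psi_i|$. In each term one of $i,j,l$ is at least $k/3$. Bounding that factor and summing over the other two indices, we obtain for $k\ge1$
\[
(1+k)^s|\psi_k|\le C_0(1+\eta_kB_{k-1}),\qquad C_0\lesssim1,\qquad \eta_k=\frac1k\sum_{j=1}^kj^{1-s}\to0 .
\]
Choose $k_0\lesssim1$ with $C_0\eta_k\le\frac12$ for $k>k_0$. The recursion gives $B_{k_0}\lesssim1$, and $B_k\le\max(B_{k-1},2C_0)$ for $k>k_0$. So $B_k\lesssim1$ for all $k$.
\end{proof}

\begin{Lemma}[Comparison]\label{compare}
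Assume (A1). Let $\hg$ be an infinite sequence with $|\hg_k|\le C_\gamma(1+k)^{-s}$, and let $\lambda\in\Lambda$. Let $b_\infty$ and $b_L$ be the stationary filters at $\lambda$ for the targets $\hg$ and $[\hg]_L$. Then $b_\infty$ decays, and
\[
\|b_L-[b_\infty]_L\|\lesssim L^{-s}.
\]
\end{Lemma}

\begin{proof}
Symbols without a length subscript refer to $L=\infty$. By \eqref{stable},
\[
K^{-1}=C^{-1}\sum_{n\ge0}(I-K/C)^n .
\]
The $n$th power has norm at most $(1-c/C)^n$, and its $(k,j)$ entry vanishes if $|k-j|>2n$. So $|(K^{-1})_{kj}|\le c^{-1}(1-c/C)^{|k-j|/2}$. With Lemma \ref{recip}, it follows that
\[
w=\lambda K^{-1}\Delta'W\Xi\hg,\qquad \Xi^{-1}w,\qquad u=g-\Delta w,\qquad b_\infty=\Xi^{-1}u
\]
all decay.

Truncation commutes with lower triangular matrices, and $Kw=\lambda f$ reads $w=\lambda\Delta'Wu$. Therefore
\[
K_L[w]_L-\lambda f_L=\lambda\big([\Delta'Wu]_L-\Delta_L'W_L[u]_L\big).
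\]
This vector vanishes except for its last two entries, $-\lambda u_L/2$ and $\lambda(u_L/2-(Wu)_L)$, where the subscripts now denote lag $L$. So its norm is $\lesssim L^{-s}$.

To restore cointegration, put
\[
y=[w]_L-(\Xi^{-1}w)_{L-1}\,e_{L-1}.
\]
Then $y\in E_L$, because $\Xi^{-1}$ has unit diagonal, and $\|y-[w]_L\|\lesssim L^{-s}$. Let $w_L$ be the error filter of $b_L$, and let $z=y-w_L\in E_L$. By \eqref{stable} and \eqref{normal},
\[
c\|z\|^2\le z'K_Lz=z'(K_Ly-\lambda f_L)\lesssim L^{-s}\|z\| .
\]
Hence $\|w_L-[w]_L\|\lesssim L^{-s}$. Applying $\Xi_L^{-1}\Delta_L$ gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{asym}}]
\emph{Part (i)} follows from Proposition \ref{spec}. Now let $\Lambda$ consist of the points of $J_{++}(\infty)$ at distance at least $\delta/2$ from its endpoints. By (i) and (A3), there is $L_1=L_1(\rho_1,\delta)$ such that $\lambda^*(L)\in\Lambda$ whenever $L>L_0$ and $L\ge L_1$.

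\smallskip
\emph{Part (ii).} For such $L$, apply Lemma \ref{compare} to the zero-padded target $\hg_L$ at $\lambda=\lambda^*(L)$. For $k<L$ it gives
\[
|b^*_{L,k}|\lesssim(1+k)^{-s}+L^{-s}\le2(1+k)^{-s}.
\]
For the finitely many $L$ with $L_0<L<L_1$, (A3) bounds $|\lambda^*(L)|$ and $\|K_E^{-1}\|$ in terms of $\rho_1$ and $\delta$. So $\|b_L^*\|\lesssim1$, and the same estimate holds. Together with (A2), this proves (ii).

\smallskip
\emph{Part (iii).} Boundedness follows from Lemma \ref{recip} and Proposition \ref{spec}, and \eqref{binf} is the stationary filter of Section \ref{solution}. Also $\varepsilon_L\to0$, by (A2) and dominated convergence. We claim that
\begin{equation}\label{unif}
\|b_L(\lambda)-b_\infty(\lambda)\|+|F_L(\lambda)-F_\infty(\lambda)|\lesssim\varepsilon_L\qquad(\lambda\in\Lambda).
\end{equation}
For the first term, apply Lemma \ref{compare} to the zero-padded $\hg_L$. The tail of a decaying sequence from lag $L$ on has norm $\lesssim L^{1/2-s}$. Changing the target to $\hg_\infty$ costs $\lesssim\|\hg_L-\hg_\infty\|$, since \eqref{binf} is a bounded linear function of the target. For the second term, $F_L$ and $F_\infty$ are the values of the quadratic form of $W_\infty$ at $[\Xi_\infty b_L]_L$ and $\Xi_\infty b_\infty$. The latter vector decays, so the two are bounded and differ by $\lesssim\varepsilon_L$. This proves \eqref{unif}.

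Next, $f_\infty\ne0$. Otherwise, with $g=\Xi_\infty\hg_\infty$, the sequence $W_\infty g\in\ell^2$ would be constant, hence zero. This recurrence forces $g_k=g_0\sin((k+1)\omega)/\sin\omega$, where $\cos\omega=\rho_1$. Such a sequence lies in $\ell^2$ only if it vanishes, contradicting $\hg_\infty\ne0$.

By \eqref{deriv} and \eqref{stable}, $F_\infty$ is therefore strictly decreasing on $J_{++}(\infty)$, and $\dot F_\infty\le-\kappa$ on $\Lambda$, where $\kappa=2C^{-3}\|f_\infty\|^2>0$. Since $F_L(\lambda^*(L))=0$, estimate \eqref{unif} gives $|F_\infty(\lambda^*(L))|\lesssim\varepsilon_L$. Thus, for large $L$ and $N$,
\[
\kappa\,|\lambda^*(L)-\lambda^*(N)|\lesssim\varepsilon_L+\varepsilon_N .
\]
So $\lambda^*(L)$ converges at rate $O(\varepsilon_L)$ to a point of $\Lambda$, which is the unique zero of $F_\infty$. The rate for the filters follows from \eqref{unif}, because $b_\infty(\lambda)$ is Lipschitz on $\Lambda$.
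\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{check}}]
Necessity is part of Theorem \ref{asym}(iii). Conversely, let $\Lambda\subset J_{++}(\infty)$ be a compact interval with the zero of $F_\infty$ in its interior. Neither \eqref{unif} nor the strict monotonicity of $F_\infty$ used (A3). So $F_L$ changes sign on $\Lambda$ for all large $L$. Since $J_{++}(L)\supseteq J_{++}(\infty)$, its zero stays a fixed distance from the endpoints of $J_{++}(L)$.
\end{proof}

\end{document}
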